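# Perturbed Learning Automata Can Learn the Worst Outcome of a Common-Interest Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning scheme is *expedient* if, in the long run, it earns more than uniformly random play. This paper asks whether perturbed learning automata are expedient when all agents share one utility function. They are not, and the failure is as large as the utilities permit. For every step-size and every utility range, there are $n$-agent games in which all but an exponentially small fraction of the action profiles are nearly optimal, yet the automata spend almost all of their time near the minimum. This happens within polynomial time and at polynomially small perturbation rates. We then allow rounds of random duration. Among all duration laws with an exponential moment, the exponential law is the only one that avoids the failure.

## I. Introduction

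Payoff-based learning is a way to solve an optimization problem without a coordinator. Each agent controls one variable, observes only its own utility, and shifts probability toward actions that have paid well. The easiest case should be a *common-interest game*, where the utility of every agent is the global objective.

*Perturbed learning automata* [1], [2] reinforce each action in proportion to its utility and occasionally *tremble* to a random action. Chasparis [1] showed that, as trembles become rare, the invariant measure concentrates on pure profiles, with weights given by a finite Markov chain. That work and its sequels study which equilibria carry this measure. We consider two more basic questions, which do not seem to have been put to these dynamics: a) *Do the automata outperform agents who play at random and never learn?* b) *If not, which feature of the dynamics is responsible?*

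The answer to the first question is negative for every step-size. The answer to the second is the timing. The automata are expedient in all common-interest games if and only if their rounds end at the points of a Poisson process.

Section II describes the dynamics, related work and contributions. Section III states the main results, which are derived in Sections IV and V. Section VI gives an explicit example with vanishing step-size, and Section VII concludes.

**Notation:**

- $e_j$ is the $j$th unit vector, and $\mathbb I\{\cdot\}$ is an indicator.
- $C,c$ are positive constants that may change from line to line.
- $\zeta(2)=\sum_{k\ge1}k^{-2}<1.645$. Comparison with an integral gives
$$\prod_{k\ge1}(1-e^{-sk})\ge e^{-\zeta(2)/s},\qquad s>0.\tag{1}$$

## II. Perturbed Learning Automata

### A. Terminology

Agents $i=1,\dots,n$ have finite action sets $\mathcal A_i$ and utilities $u_i$ on $\mathcal A=\prod_i\mathcal A_i$. The step-size $\epsilon$ always satisfies $0<\epsilon u_i(\alpha)<1$. In a *common-interest game*, $u_i=u$ for all $i$.

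### B. Learning dynamics

Each agent holds a mixed strategy $x_i(t)$ and follows Table I. The durations $\xi_1,\xi_2,\dots$ are independent copies of a random variable $\xi>0$, independent of the agents' random draws. We call the law of $\xi$ the *clock*. **Throughout, $\mathbb E e^{s\xi}<\infty$ for some $s>0$.**

> **Table I. Round $t+1$**
>
> 1. (*action update*) Independently of the others, agent $i$ draws $\alpha_i$ from $x_i(t)$ with probability $1-\lambda$. Otherwise it trembles and draws $\alpha_i$ uniformly.
> 2. (*evaluation*) The profile $\alpha=\alpha(t+1)$ is held for time $\xi_{t+1}$, and agent $i$ observes $u_i(\alpha)$.
> 3. (*strategy update*) $x_i(t+1)=e_{\alpha_i}+(1-\epsilon u_i(\alpha))^{\xi_{t+1}}\,(x_i(t)-e_{\alpha_i})$.

The *unit clock* $\xi\equiv1$ gives exactly the dynamics of [1]. An integer duration repeats the update of [1] that many times. A *Poisson clock* is one for which $\xi$ is exponential.

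### C. Related work

*Learning automata.* Expediency goes back to Tsetlin [5] and is the weakest of the classical performance criteria [6]. Without trembles, the mean dynamics of a team of reward-inaction automata increase the common utility [7]. The finite-chain reduction of [1] has been extended to aspiration-based variants with bounded noise [3], [4]. It is noted in [3] that the inferior equilibrium of a Stag-Hunt game may prevail. I know of no earlier result in which these automata do worse than random play under common interests.

*Log-linear learning.* In common-interest games, log-linear learning has a Gibbs stationary law [8], so it is expedient at every temperature. A payoff-based version selects the optimum as its noise vanishes [9].

*Two-action chains.* The chain (2) below is a Bush–Mosteller model [10], and the exponential supermartingale of Section VI follows Norman's method [11]. Under a Poisson clock its steps have $\mathrm{Beta}(1,\cdot)$ laws. McKinlay and Borovkov [12] solved the ergodic chains with such steps, and Proposition 4.1 is an absorbing counterpart of their calculation. The new part of our characterization is the converse.

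*Reversibility and ratchets.* Manhart, Haldane and Morozov [13] relate reversibility of rare-mutation chains to a scaling law for fixation probabilities. Turning a periodic landscape into a steady drift is an idea from Brownian ratchets [14] and Parrondo's games [15].

### D. Contributions

- **(C1)** For every step-size and utility range, the dynamics of [1] can turn nearly optimal random play into nearly worst-case play (Theorem 3.1).
- **(C2)** The same holds for every clock except the Poisson clocks, which are always expedient (Theorem 3.2).
- **(C3)** Letting $\epsilon\downarrow0$ in a fixed game does not restore expediency (Theorem 6.1). This example also contradicts the minimum-resistance rule of [1, Theorem 5.1].

## III. Expediency

### A. Terminology and notation

Set $S_0=0$, $S_k=\xi_1+\dots+\xi_k$, and
$$\ell(v)=-\log(1-\epsilon v),\qquad L(s)=\mathbb Ee^{-s\xi},\qquad U(s)=\sum_{k\ge1}L(s)^k .$$
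Since $\xi>0$, both $L(s)$ and $U(s)$ decrease to $0$ as $s\to\infty$.

Suppose that one agent trembles away from a pure profile, and nobody trembles afterwards. Let $a$ and $b$ be the values of $\ell$ at its old and new utilities. The probability of the new action evolves as
$$X_{t+1}=\begin{cases}1-(1-X_t)e^{-b\xi_{t+1}}&\text{with probability }X_t\quad\text{(up-step)},\\ X_te^{-a\xi_{t+1}}&\text{otherwise}\quad\text{(down-step)}.\end{cases}\tag{2}$$
Let $f(x)=\mathbb P_x[X_t\to1]$. The new action takes over with probability
$$h(a,b)=\mathbb Ef(1-e^{-b\xi}).$$
We also write $H(v,v')=h(\ell(v),\ell(v'))$. The next statement is [1, Theorem 3.1], adapted to general clocks.

**Proposition 3.1.** *For $\lambda=0$, $x(t)$ converges almost surely to a pure profile. As $\lambda\downarrow0$, any invariant probability measures of $x(t)$ converge weakly to the stationary distribution $\pi$ of an irreducible chain $\hat P$ on $\mathcal A$. Its nonzero off-diagonal entries are*
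$$\hat P_{\alpha\alpha'}=\frac{H(u_j(\alpha),u_j(\alpha'))}{n|\mathcal A_j|},$$
*where $\alpha$ and $\alpha'$ differ only in the action of agent $j$.*

**Proof.** See Appendix A. $\square$

In particular, (2) converges to $0$ or $1$. Hence a continuous harmonic function of (2) that equals $0$ at $0$ and $1$ at $1$ must be $f$. Exchanging the two actions gives
$$h(b,a)=1-\mathbb Ef(e^{-a\xi}).\tag{3}$$

**Definition 3.1 (Expediency).** *The automata are expedient in a common-interest game with nonconstant $u$ if $\sum_\alpha\pi_\alpha u(\alpha)>|\mathcal A|^{-1}\sum_\alpha u(\alpha)$.*

**Definition 3.2 (Circulation).** *For $a_0,a_1,a_2>0$, let*
$$\Theta(a_0,a_1,a_2)=\log\frac{h(a_0,a_1)\,h(a_1,a_2)\,h(a_2,a_0)}{h(a_1,a_0)\,h(a_2,a_1)\,h(a_0,a_2)}.$$

### B. Main results

**Theorem 3.1 (Learning the worst outcome).** *Consider any clock that is not Poisson, for example the unit clock. Fix $\epsilon>0$, $0<\underline u<\overline u<1/\epsilon$ and $0<\eta<(\overline u-\underline u)/2$. There are $C,c>0$ such that, for every $n$, some $n$-agent common-interest game with two actions per agent and utilities in $[\underline u,\overline u]$ has the following properties.*

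*(a) The fraction of profiles with $u(\alpha)<\overline u-\eta$ is at most $Ce^{-cn}$.*

*(b) $\pi\{\alpha:u(\alpha)>\underline u+\eta\}\le Ce^{-cn}$.*

*(c) For all initial strategies, all $\lambda\in(0,1]$ and all $T\ge1$,*
$$\frac1T\sum_{t=1}^T\mathbb P\big[u(\alpha(t))>\underline u+\eta\big]\le C\Big(n\lambda+\frac1{\lambda T}+e^{-cn}\Big).$$

**Theorem 3.2 (Expedient clocks).** *For any fixed $\epsilon>0$, the following are equivalent.*

*(i) The automata are expedient in every nonconstant common-interest game.*

*(ii) $\Theta\equiv0$.*

*(iii) The clock is Poisson.*

### C. Discussion

With $\lambda=n^{-2}$, the agents of Theorem 3.1 spend an expected fraction $1-O(1/n)$ of the first $n^3$ rounds within $\eta$ of the bottom of the range. Had they never learned, they would almost always have been within $\eta$ of the top.

Every individual comparison nevertheless points the right way. The drift of (2) is $X_t(1-X_t)(L(a)-L(b))$, so $b>a$ implies
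$$h(a,b)\ge1-L(b)>1-L(a)\ge h(b,a).\tag{4}$$
The problem is that the odds of these comparisons are inconsistent around cycles of utility levels. A game can repeat such a cycle many times and accumulate the error.

Reward shaping does not help. The proof uses only that $\ell$ is positive, continuous and strictly increasing. It therefore applies when $\epsilon u$ is replaced by any continuous, strictly increasing function of $u$ with values in $(0,1)$.

## IV. Technical Derivation

### A. Poisson clocks

**Proposition 4.1.** *If $\xi$ is exponential with mean $\tau$, then $h(a,b)/h(b,a)=e^{1/(\tau a)-1/(\tau b)}$. Consequently $\Theta\equiv0$, and in every common-interest game*
$$\pi_\alpha\propto\exp\Big(-\frac1{\tau\,\ell(u(\alpha))}\Big).\tag{5}$$

**Proof.** By rescaling $a$ and $b$, take $\tau=1$. Define
$$D(x)=Ke^{(1/b-1/a)x},\quad F_0(x)=\frac1a\int_0^xD,\quad F_1=F_0+D,\quad g=F_0+xD,$$
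where $K$ is chosen so that $g(1)=1$. Then $F_1'=D/b$, so
$$g=F_0+axF_0'=F_1-b(1-x)F_1'.$$
Integration by parts gives $\mathbb Eg(xe^{-a\xi})=F_0(x)$ and $\mathbb Eg(1-(1-x)e^{-b\xi})=F_1(x)$. Since $g=xF_1+(1-x)F_0$, the function $g$ is harmonic, and therefore $g=f$.

Thus $h(a,b)=F_1(0)=D(0)$, while (3) gives $h(b,a)=1-F_0(1)=D(1)$. Formula (5) follows by detailed balance. $\square$

### B. All other clocks

**Proposition 4.2 (Rigidity).** *If $\Theta\equiv0$, then the clock is Poisson.*

The proof occupies Section V.

**Proposition 4.3 (Analyticity).** *The function $f$ is holomorphic near $[0,1]$, and $h$ is real-analytic on $(0,\infty)^2$.*

**Proof.** See Appendix B. $\square$

For a clock that is not Poisson, $\Theta$ is thus a nonzero analytic function on $(0,\infty)^3$, and it cannot vanish on an open cube. It also changes sign when two arguments are exchanged. Hence *every open interval of $(0,\infty)$ contains a triple with positive circulation*.

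### C. The ratchet game

Let $\mathcal A_i=\{0,1\}$, $|\alpha|=\sum_i\alpha_i$ and $u(\alpha)=v_{|\alpha|}$. Under $\hat P$, the count $|\alpha|$ is a birth-and-death chain with
$$p_k^+=\frac{n-k}{2n}H(v_k,v_{k+1}),\qquad p_k^-=\frac k{2n}H(v_k,v_{k-1}).$$
Its stationary law $\nu$ satisfies $\nu_kp_k^+=\nu_{k+1}p_{k+1}^-$, that is,
$$\frac{\nu_{k+1}}{\nu_k}=\frac{n-k}{k+1}\cdot\frac{H(v_k,v_{k+1})}{H(v_{k+1},v_k)}.\tag{6}$$

Take the data of Theorem 3.1. Choose triples $(v^+_0,v^+_1,v^+_2)$ in $(\overline u-\eta,\overline u)$ and $(v^-_0,v^-_1,v^-_2)$ in $(\underline u,\underline u+\eta)$ whose images under $\ell$ have positive circulation. Let $3\theta$ be the smaller of the two circulations. Define $\rho'$ by $\rho'/(1-\rho')=e^{\theta/2}$, and fix $\rho\in(1/2,\rho')$. The *ratchet game* is
$$v_k=\begin{cases}v^+_{k\bmod3},&k<\rho n,\\ v^-_{k\bmod3},&k\ge\rho n.\end{cases}$$
Constants in the rest of this section do not depend on $n$, $\lambda$ or $T$.

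**Lemma 4.1.** *For large $n$, there is a function $g$ on $\{0,\dots,n\}$ with $0\le g(k+1)-g(k)\le C$ and*
$$(\hat Pg-g)(k)\ge\mathbb I\{k<\rho n\}-Ce^{-cn}.\tag{7}$$

**Proof.** Let $k_1=\lfloor\rho'n\rfloor$, which exceeds $\rho n$ for large $n$. For $k<k_1$, the first factor in (6) is at least $e^{-\theta/2}$. Over three consecutive steps on the same side of $\rho n$, the second factors multiply to at least $e^{3\theta}$. In any interval, all but at most five steps can be grouped into such triples. Therefore
$$\nu_j/\nu_k\le Ce^{-\theta(k-j)/2},\qquad j\le k\le k_1.\tag{8}$$

Let $m_k=\sum_{j\le k,\,j<\rho n}\nu_j$. Set $g(k+1)-g(k)=m_k/(\nu_kp_k^+)$ for $k<k_1$, and let $g$ be constant from $k_1$ on. These increments are bounded, by (8) and because $p_k^+\ge c$ for $k<k_1$.

For $k<k_1$, detailed balance gives
$$(\hat Pg-g)(k)=(m_k-m_{k-1})/\nu_k=\mathbb I\{k<\rho n\}.$$
At $k_1$ the value is $-m_{k_1-1}/\nu_{k_1}\ge-Ce^{-cn}$, by (8). Beyond $k_1$ it is zero. $\square$

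### D. Perturbed process

Let $P_\lambda$ be the transition operator of $x(t)$. Let $\alpha^*(x)$ be a profile of most likely actions under $x$, and put $d_i=1-x_{i\alpha_i^*}$ and $d(x)=\sum_id_i$. We regard $g$ as a function on $\mathcal A$, and define $V(x)=\mathbb E_x\,g(x(\infty))$ for the process with $\lambda=0$.

**Lemma 4.2.** *In the ratchet game with $n\lambda\le1$:*

*(a) $\sum_{t<T}\mathbb E\,d(x(t))\le Cn(1+\lambda T)$ from any initial state;*

*(b) $\big|P_\lambda V(x)-V(x)-n\lambda(\hat Pg-g)(\alpha^*(x))\big|\le Cn\lambda\,(d(x)+n\lambda)$.*

**Proof.** See Appendix C. $\square$

### E. Proofs of Theorems 3.1 and 3.2

By enlarging $C$, we may assume in Theorem 3.1 that $n$ is large and $n\lambda\le1$. Part (a) is Hoeffding's inequality, since $\rho>1/2$. Part (b) follows by integrating (7) against $\pi$.

For (c), combine (7) with Lemma 4.2(b):
$$\mathbb I\{|\alpha^*(x)|<\rho n\}\le\frac{P_\lambda V(x)-V(x)}{n\lambda}+C\big(d(x)+n\lambda+e^{-cn}\big).$$
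Given $x(t)$, the profile $\alpha(t+1)$ differs from $\alpha^*(x(t))$ with probability at most $d(x(t))+n\lambda$. Take expectations and average over $t<T$. The first term on the right telescopes and contributes at most $C/(\lambda T)$, because $V$ has oscillation at most $Cn$. Lemma 4.2(a) and $n/T\le1/(\lambda T)$ complete the proof.

In Theorem 3.2, (ii) and (iii) are equivalent by Propositions 4.1 and 4.2. The weights (5) increase strictly with $u$, so (iii) implies (i). If (iii) fails, then (i) fails by Theorem 3.1(a)–(b) with $n$ large. $\square$

## V. Clocks Without Circulation

This section proves Proposition 4.2, so we assume $\Theta\equiv0$. Letting $a\to\infty$ in (2) yields one identity for each $b$. Its behavior for large and small $b$ then determines the clock.

### A. A necessary identity

For $b>0$, let $z_k=1-e^{-bS_k}$ and
$$\phi_b(y)=\mathbb E\prod_{k\ge1}\big(1-(1-y)e^{-bS_k}\big),\qquad w(b)=\phi_b(0)=\mathbb E\prod_{k\ge1}z_k>0 .$$
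Started at $y$, the chain (2) makes only up-steps with probability $y\phi_b(y)$. Put $\beta_m=U(mb)$ and $B_m=\beta_1\cdots\beta_m$, with $B_0=1$. Independence of the increments gives
$$\mathbb E\sum_{k_1<\dots<k_m}e^{-b(S_{k_1}+\dots+S_{k_m})}=B_m,\qquad\text{so}\qquad\phi_b(y)=\sum_{m\ge0}B_m(y-1)^m.\tag{9}$$
Finally, define
$$G_b(y)=\sum_{k\ge1}\mathbb E\big[z_1\cdots z_k(1-z_k)\,\phi_b(z_ky)\big],$$
and note the telescoping identity
$$\sum_{k\ge1}\mathbb E[z_1\cdots z_{k-1}(1-z_k)]=1-w(b).\tag{10}$$

Let $Y=e^{-a\xi}$ be independent of $(S_k)$, and let $\sigma_a(dy)=y\,\mathbb P[Y\in dy]/L(a)$. This is a probability measure on $[0,1]$ with $\int y^{m-1}d\sigma_a=L(ma)/L(a)$.

**Lemma 5.1.** *Every weak limit point $\sigma$ of $\sigma_a$, as $a\to\infty$, satisfies*
$$\int\big(G_b+w(b)\phi_b\big)\,d\sigma=w(b)\qquad\text{for all }b>0.\tag{11}$$

**Proof.** After a down-step from $y$, a union bound shows that an up-step ever follows with probability at most $yU(a)$. Hence $\mathbb Ef(yY)\le yU(a)$ and $0\le f(y)-y\phi_b(y)\le U(a)$. Conditioning on the first step improves this to
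$$0\le f(y)-y\phi_b(y)\le2yU(a).$$
Fix $b$ and let $a\to\infty$. Decomposing at the first down-step, and using (3), (9) and (10), we obtain
$$\begin{aligned}h(a,b)&=w(b)+\sum_k\mathbb E[z_1\cdots z_{k-1}(1-z_k)f(z_kY)]\\&=w(b)+L(a)\Big(\int G_b\,d\sigma_a+o(1)\Big),\\ h(b,a)&=1-L(a)\Big(\int\phi_b\,d\sigma_a+o(1)\Big),\\ w(a)&=1-L(a)(1+o(1)).\end{aligned}$$
In particular, letting $a_2\to\infty$ in $\Theta(a,b,a_2)=0$ gives $w(a)h(a,b)=w(b)h(b,a)$ for all $a,b$. Insert the three expansions and compare the terms of order $L(a)$. $\square$

This already excludes the unit clock. There $\sigma$ is the point mass at $0$, and (11) reads $\sum_kz_1\cdots z_k(1-z_k)=1-w(b)$. This contradicts (10), since $z_k<1$.

### B. The law of short rounds

**Lemma 5.2.** *There is $\gamma\in[0,\infty]$ such that $L(ma)/L(a)\to m^{-\gamma}$ as $a\to\infty$, for every integer $m\ge2$. The limit point $\sigma$ is unique. It is the law of $e^{-\Gamma}$, where $\Gamma$ is a Gamma variable of shape $\gamma$ and scale $1$ (with $\Gamma=\gamma$ if $\gamma\in\{0,\infty\}$).*

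**Proof.** The function $\phi_b$ is the generating function of a sum $M$ of conditionally independent Bernoulli variables with means $e^{-bS_k}$. By (9), $\mathbb E\binom Mm=B_m$. Bonferroni's inequalities give
$$\mathbb P[M>m]\le B_{m+1},\qquad\mathbb P[M=m]\ge B_m-(m+1)B_{m+1}.$$
Thus $\mathbb P[M>m]/\mathbb P[M=m]\to0$ as $b\to\infty$. By (10),
$$G_b(y)+w(b)\phi_b(y)=\sum_m\mathbb P[M=m]\,\kappa_m\,y^m\qquad\text{with }w(b)\le\kappa_m\le1 .$$

Suppose that the moments of two limit points first differ at order $m$, by an amount $\delta\ne0$. Subtracting their identities (11) gives $w(b)|\delta|\,\mathbb P[M=m]\le\mathbb P[M>m]$, which is false for large $b$.

Hence $\sigma_a$ converges, and $c_m=\lim L(ma)/L(a)$ exists for every $m$. This sequence is nonincreasing and completely multiplicative. Squeezing powers of $m$ between powers of $2$ gives $c_m=m^{-\gamma}$. These moments identify $\sigma$. $\square$

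**Lemma 5.3.** *The exponent is $\gamma=1$, so $\sigma$ is uniform on $[0,1]$.*

**Proof.** See Appendix D, which lets $b\downarrow0$ in (11). $\square$

### C. Proof of Proposition 4.2

For uniform $\sigma$, equations (10) and (11) give
$$\int_0^1\phi_b-w(b)=\sum_k\mathbb E\Big[z_1\cdots z_{k-1}(1-z_k)\int_{z_k}^1\phi_b\Big].$$
As in (9), for every integer $q\ge1$,
$$\sum_k\mathbb E[z_1\cdots z_{k-1}(1-z_k)^q]=\sum_{l\ge0}(-1)^l\beta_q\cdots\beta_{q+l}.$$
Take $b$ so large that $\beta_1\le1/2$. All the series then converge absolutely, and substituting (9) yields
$$\sum_{m\ge0}\frac{(-1)^mB_m}{m+1}\Big(m+\sum_{l\ge0}(-1)^l\beta_{m+2}\cdots\beta_{m+2+l}\Big)=0.\tag{12}$$

The linear part of (12) is $\beta_2-\beta_1/2$. The part of degree $j$ consists of $j+1$ monomials with coefficients of modulus at most $1$. It vanishes when each $\beta_m$ is replaced by $\beta_1/m$, because $j$ of its terms become $(-1)^{j-1}\beta_1^j/(j+1)!$ and the last becomes $(-1)^jj\beta_1^j/(j+1)!$. Both sequences are bounded by $\beta_1$, so
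$$|\beta_2-\beta_1/2|\le C\beta_1\sup_m|\beta_m-\beta_1/m|.\tag{13}$$

Let $\omega(b)=bU(b)$. The supremum in (13) is at most $\beta_1$, so $|\omega(2b)/\omega(b)-1|\le CU(b)$. By Lemmas 5.2 and 5.3, $\omega(mb)/\omega(b)\to1$ for each integer $m$. In particular, $\sum_{j\ge0}U(2^jb)\le3U(b)$ for large $b$. Thus $\kappa(b)=\lim_j\omega(2^jb)$ exists in $(0,\infty)$ for all $b>0$, and $\omega(b)/\kappa(b)\to1$ as $b\to\infty$.

Moreover, $\kappa(mb)=\kappa(b)$, so $\kappa$ is constant on the positive rationals. Since $\kappa(b)/b$ is nonincreasing, $\kappa$ is constant everywhere.

Consequently $\Omega(b)=\sup_{b'\ge b}|\omega(b')-\kappa|$ is finite for large $b$. By (13),
$$|\omega(2b')-\omega(b')|\le CU(b')\,\Omega(b),\qquad b'\ge b.$$
Summing along $b',2b',4b',\dots$ gives $\Omega(b)\le3CU(b)\,\Omega(b)$, which forces $\Omega(b)=0$ for large $b$. Then $L(s)=\kappa/(\kappa+s)$ for all large $s$. By uniqueness of Laplace transforms, $\xi$ is exponential. $\square$

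## VI. Illustration with Vanishing Step-Size

The ratchet game depends on $\epsilon$. We now give an explicit game that defeats the unit clock in the limit used in [1], where first $\lambda\downarrow0$ and then $\epsilon\downarrow0$.

**Theorem 6.1.** *Let $n\ge13$ and $M\ge15$. Consider the unit clock and the game $u(\alpha)=v_{|\alpha|}$ with*
$$v_k=M\quad(k\le n-13),\qquad v_{n-12+j}=(5/4)^j\quad(0\le j\le12).$$
*As $\epsilon\downarrow0$, $\pi$ concentrates on $(1,\dots,1)$, whose utility is less than $15$, however large $M$ is.*

For $n=50$, more than $99.9\%$ of the profiles have utility $M$.

**Proof.** Keeping only the path with no down-steps, (1) gives $H(M,1)\ge e^{-\zeta(2)/\epsilon}$. By (4), $H(v,v')\ge\epsilon v'$ whenever $v'>v$.

Now let $v'=4v/5$ and $p=2\log(5/4)/v$. We claim that $e^{pX_t/\epsilon}$ is a supermartingale for the chain that defines $H(v,v')$. With $\psi(s)=\int_0^1e^{st}dt$, the claim is equivalent to
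$$\psi(pv'(1-x))\le\tfrac54\,\psi(-pvx),\qquad0<x<1.$$
For $0\le s\le1$, Jensen's inequality gives $\psi(-s)\ge e^{-s/2}$, and Hoeffding's lemma gives $\psi(s)\le e^{s/2+s^2/8}\le e^{5s/8}$. The ratio of the two values of $\psi$ is therefore at most $e^{pv/2}=5/4$, as claimed. Since $X_0=\epsilon v'$, we obtain $H(v,v')\le2e^{-p/\epsilon}$.

By (6), $\nu_k/\nu_n\to0$ for $n-12\le k<n$. For $k\le n-13$, with $C$ depending only on $n$,
$$\frac{\nu_k}{\nu_n}\le C\epsilon^{-12}\exp\Big(\frac1\epsilon\Big[\zeta(2)-2\log\tfrac54\sum_{j=1}^{12}\big(\tfrac45\big)^j\Big]\Big).$$
The subtracted quantity exceeds $1.66>\zeta(2)$. Hence $\nu_n\to1$. $\square$

This example conflicts with [1, Theorem 5.1]. There, the resistance of a spanning tree directed toward $s$ is the sum of $1/(\epsilon u)$ over the heads of its arrows. Each vertex $s'$ is the head of $\deg(s')-1$ arrows, and the root of one more. The minimum resistance is thus a constant plus $1/(\epsilon u(s))$, which would select the profiles of utility $M$.

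The discrepancy comes from [1, Lemma 5.2(b)], which identifies $h(a,b)$ with the shortest-path probability $w(b)$. That probability is only a lower bound. For instance, when $a=b$ the chain (2) is a martingale, so $H(v,v)=\epsilon v$, whereas $w(\ell(v))$ is exponentially small in $1/\epsilon$. The reduction in [1, Theorem 3.1] is unaffected.

## VII. Conclusions & Future Work

Perturbed learning automata can steer a team from nearly the best utility to nearly the worst. No choice of step-size or of continuous increasing reward transformation excludes this. Among clocks with an exponential moment, exactly the Poisson clocks do.

These are worst-case results, and the constants in Theorem 3.1 are not explicit. It remains open whether the failure persists when $\lambda$ stays fixed as $n\to\infty$, and whether the moment assumption can be removed.

## Appendix A. Proof of Proposition 3.1

Let $\lambda=0$ and $P=P_0$, and define $\alpha^*,d_i,d$ as in Section IV-D. Since $d_i\le1-1/|\mathcal A_i|$, Jensen's inequality shows that $\alpha^*(x)$ is played forever with probability
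$$\mathbb E\prod_{t\ge0}\prod_i\big(1-d_ie^{-\ell(u_i(\alpha^*))S_t}\big)\ge e^{-Cd(x)}.$$
This is bounded away from zero. By Lévy's zero–one law, play is eventually constant, so $x(t)$ converges to a pure profile $x(\infty)$.

For continuous $g$, let $\Pi g(x)=\mathbb E_xg(x(\infty))$. Let $\tau_\delta$ be the entrance time of the open set $\{d<\delta\}$. The functions $x\mapsto\mathbb P_x[\tau_\delta>t]$ are upper semicontinuous and decrease to $0$, so they converge uniformly by Dini's theorem. After $\tau_\delta$, the process stays within $2\delta$ of its limit with probability at least $e^{-C\delta}$. Hence $P^tg\to\Pi g$ uniformly. In particular, $\Pi g$ is continuous and $P\Pi g=\Pi g$.

In operator norm, $P_\lambda=P+n\lambda(Q-P)+O(\lambda^2)$, where under $Q$ one uniformly chosen agent trembles. Let $\mu$ be a weak limit point of invariant measures $\mu_\lambda$. Then $\mu P=\mu$, so $\mu=\mu\Pi$ is supported on pure profiles. Dividing the identity $\mu_\lambda(P_\lambda-P)\Pi g=0$ by $n\lambda$ and passing to the limit gives $\mu Q\Pi=\mu$.

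On pure profiles, $Q\Pi=\hat P$. This chain is irreducible because $h(a,b)\ge\mathbb E\prod_{k\ge1}(1-e^{-bS_k})>0$. Therefore $\mu=\pi$. $\square$

## Appendix B. Proof of Proposition 4.3

We use a transfer operator on holomorphic functions, in the manner of Ruelle [16]. Let $\mathbb D=\{z\in\mathbb C:|z-\frac12|<1\}$. On its boundary, $|\arg(z/(z-\frac12))|\le30^\circ$. Hence, for complex $a,b$ with $|\arg a|,|\arg b|<60^\circ$, the vector fields $-az$ and $b(1-z)$ point strictly inward. Their flows at times $t\ge\delta>0$ map $\mathbb D$ into a compact subset of $\mathbb D$.

On bounded holomorphic functions on $\mathbb D$, define
$$\mathcal Tg(z)=z\,\mathbb Eg\big(1-(1-z)e^{-b\xi}\big)+(1-z)\,\mathbb Eg\big(ze^{-a\xi}\big).$$
We have $\|\mathcal T\|\le3$, and each $\mathcal Tg(z)$ is holomorphic in $(a,b)$. By Cauchy's estimates, $\mathcal T$ is holomorphic in operator norm. The contribution of $\{\xi\ge\delta\}$ is compact by Montel's theorem, and the remainder has norm at most $3\,\mathbb P[\xi<\delta]$. Thus $\mathcal T$ is compact.

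The operator preserves the subspace of functions vanishing at $0$ and $1$. For real $a,b$, a fixed point $g$ in this subspace makes $g(X_t)$ a bounded martingale with limit $0$. So $g$ vanishes on $[0,1]$, and hence on $\mathbb D$. By the Fredholm alternative, $I-\mathcal T$ is invertible on the subspace, and the inverse is analytic in $(a,b)$.

With $\iota(z)=z$, the function $\iota+(I-\mathcal T)^{-1}(\mathcal T\iota-\iota)$ is harmonic and has boundary values $0$ and $1$. It therefore equals $f$ on $[0,1]$. The functional $g\mapsto\mathbb Eg(1-e^{-b\xi})$ is likewise holomorphic in $b$, so $h$ is analytic. $\square$

## Appendix C. Proof of Lemma 4.2

Let $\ell_0=\ell(\underline u)$ and $\varrho=L(\ell_0)<1$.

(a) Fix an agent $i$ and divide time into runs. A run starting at time $s$ has as its target a most likely action under $x_i(s)$. It ends, and the next run starts, with the first round in which $i$ trembles or plays the other action.

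At time $s+t$ within the run, the other action has probability at most $\frac12e^{-\ell_0(S_{s+t}-S_s)}$, whatever the other agents do. Given the past, the run therefore contributes at most $1/(1-\varrho)$ in expectation to $\sum_td_i(x(t))$. Also, it ends by a deviation that is not a tremble with probability at most $1-c_0$, where
$$c_0=\mathbb E\prod_{t\ge0}\big(1-\tfrac12e^{-\ell_0S_t}\big)>0.$$
The number $R\le T$ of runs started before $T$ thus satisfies $\mathbb ER\le1+\lambda T+(1-c_0)\mathbb ER$. So $\mathbb ER\le(1+\lambda T)/c_0$, and summing over $i$ proves (a).

(b) For a set $J$ of agents, let $V_J(x)$ be the expected limiting value of $g$ when exactly the agents in $J$ tremble in the first round and nobody trembles later. Then $V_\emptyset=V$ and
$$P_\lambda V-V=\sum_{J\ne\emptyset}\lambda^{|J|}(1-\lambda)^{n-|J|}(V_J-V).\tag{14}$$
An agent $i\notin J$ ever departs from $\alpha_i^*$ with probability at most $d_i/(1-\varrho)$. Since $g$ has bounded increments,
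$$|V_J(x)-g(\alpha^*)|\le C(|J|+d(x)).$$
Hence the sets with $|J|\ge2$ contribute $O((n\lambda)^2(1+d))$ to (14).

For $J=\{j\}$, couple the process with one in which all other agents are frozen at $\alpha^*$. The two agree unless another agent departs. Their limiting values of $g$ therefore differ by at most $C$ times the number of such agents, whose mean is $O(d)$.

In the frozen process, agent $j$ follows (2) after its tremble. Replacing its initial strategy by $e_{\alpha_j^*}$ changes the expected limit by $O(d_j)$, because $f$ is Lipschitz by Proposition 4.3 and only six utility levels occur. Thus
$$\frac1n\sum_j\big(V_{\{j\}}(x)-V(x)\big)=(\hat Pg-g)(\alpha^*)+O(d).$$
Since $\hat Pg-g$ is bounded and $(1-\lambda)^{n-1}=1+O(n\lambda)$, part (b) follows. $\square$

## Appendix D. Proof of Lemma 5.3

Let $b=1/r$, where $r\to\infty$ through the integers. Let $\tilde{\mathbb P}$ be the law of $(\xi_k)$ reweighted by the density $\prod_kz_k/w(b)$. We use three facts.

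- Since $\inf_kS_k/k>0$ almost surely, (1) gives $w(b)\ge e^{-C_0r}$ for some $C_0$. Hence $\tilde{\mathbb P}\le e^{C_0r}\,\mathbb P$.
- By Chernoff's bound, the exponential moment and $L(\infty)=0$, there are $0<\delta<K$ such that, for all $k$,
$$\mathbb P\big[S_k\notin[\delta k,Kk]\big]\le2e^{-(C_0+1)k}.\tag{15}$$
- Harris's inequality [17] states that a bounded nondecreasing function and a bounded nonincreasing function of independent variables have nonpositive covariance. The density is nondecreasing in each $\xi_k$. So $\tilde{\mathbb E}Z\le\mathbb EZ$ for every bounded nonincreasing $Z$.

Put $q_k=1/(e^{bS_k}-1)$, which decreases in $k$, and $N_k=\sum_{j>k}q_j/q_k$. For $j>k$,
$$1-(1-z_ky)e^{-b(S_j-S_k)}=z_j\big(1-(1-y)q_j/q_k\big).\tag{16}$$
Therefore (11) can be written as
$$\tilde{\mathbb E}\sum_{k\ge1}(1-z_k)I_k=1-\int\phi_b\,d\sigma,\qquad I_k=\int\prod_{j>k}\Big(1-(1-y)\frac{q_j}{q_k}\Big)\sigma(dy).\tag{17}$$
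The product lies between $y^{N_k}$ and $e^{-(1-y)N_k}$.

*The case $\gamma<1$.* The lower bound gives $I_k\ge(1+N_k)^{-\gamma}$. By (15), with $\tilde{\mathbb P}$-probability tending to one, $\delta k\le S_k\le Kk$ for all $k\ge r$. On this event, $1-z_k\ge c$ and $N_k\le Cr$ for $r\le k\le2r$. The left side of (17) is then at least $cr^{1-\gamma}\to\infty$, while the right side is at most $1$. This is a contradiction.

*The case $\gamma>1$.* The right side of (17) tends to $1$, since $\phi_b(y)\to0$ for $y<1$ and $\sigma\{1\}=0$. We show that the left side tends to $0$.

Let $\gamma'=\min(\gamma,2)$. From $1-e^{-\Gamma}\ge\frac12\min(\Gamma,1)$, we get $I_k\le C(1+N_k)^{-\gamma'}$. So it suffices to prove that $\sum_kt_k\to0$, where
$$t_k=\tilde{\mathbb E}\big[(1-z_k)(1+N_k)^{-\gamma'}\big].$$

On the event $E_k=\{S_{k+r}-S_k\le Kr\}$, we have $q_j/q_k\ge e^{-K}z_k$ for $k<j\le k+r$. Hence, for some $c_1>0$,
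$$N_k\ge c_1\min(S_k,r)\quad\text{on }E_k.\tag{18}$$
By independence and (15), the complement of $E_k$ contributes at most $2e^{-r}L(b)^k$ to $t_k$. Using (18) and then Harris's inequality,
$$t_k\le\mathbb E(1+c_1S_k)^{-\gamma'}+\big((c_1r)^{-\gamma'}+2e^{-r}\big)L(b)^k .$$
The first terms do not depend on $r$ and are summable by (15). The second terms sum to $o(1)$, because $U(1/r)=O(r)$. It remains to show that $t_k\to0$ for each fixed $k$. Since $N_k\ge N_1-k$, it is enough that $N_1\to\infty$ in $\tilde{\mathbb P}$-probability.

Taking $k=1$ and $y=0$ in (16), multiplying over $j$, and taking expectations gives
$$\tilde{\mathbb E}\Big[z_1^{-1}\prod_{j>1}(1-q_j/q_1)\Big]=1.\tag{19}$$
Fix $A,\delta'>0$, put $R=A/c_1$, and consider $E=E_1\cap\{N_1\le A,\ \xi_2\ge\delta'\}$. For $r>R$, (18) gives $S_1\le R$ on $E$. On this event, therefore, $z_1\le R/r$ and
$$q_j/q_1\le S_1/S_2\le R/(R+\delta'),\qquad j>1.$$
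The product in (19) is then at least $e^{-A(R+\delta')/\delta'}$ on $E$, so $\tilde{\mathbb P}[E]=O(1/r)$.

Also, $\tilde{\mathbb P}[E_1^c]\le2e^{-r}$, and Harris's inequality gives $\tilde{\mathbb P}[\xi_2<\delta']\le\mathbb P[\xi<\delta']$. Letting $r\to\infty$ and then $\delta'\downarrow0$ yields $\tilde{\mathbb P}[N_1\le A]\to0$. Thus the left side of (17) tends to $0$, a contradiction. We conclude that $\gamma=1$. $\square$
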